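# Distributed Control and Capacity of Multicopter Free Flight Under Persistent Poisson Inflow

Claude

*Autonomous unpublished manuscript*

**Abstract**—Distributed free flight controllers are usually analyzed for a fixed fleet, whereas an airspace receives traffic without end. This paper considers Poisson requests on any finite family of straight, arbitrarily overlapping tubes at one altitude. A memoryless Lipschitz controller is designed that uses only the multicopter's own route and the anonymous filtered positions of the others. It always keeps separation and respects the speed limit. If each multicopter detects all traffic in and next to its tube, the closed loop has an explicit steady state at every load. In that state, the mean transit time multiplied by the admission probability is at most the transit time of an unimpeded flight. Let $r_{\rm s}$ be the safety radius, and let the maximum speed be $1+\eta$ times the cruise speed, with $\eta\le1/2$. If the nominal traffic density is at most $10^{-4}\eta^{3/2}/r_{\rm s}^2$, the refusal probability decays exponentially in the tube width, uniformly in the number of routes and multicopters. The exponent $3/2$ is optimal among stream-function controllers. After an arbitrarily small modification, the same bounds, up to an arbitrarily small error, hold for long-run averages from an empty airspace. For a start in the steady state, a detection radius logarithmic in the airspace size and the time horizon reproduces the unmodified closed loop with high probability.

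## I. Introduction

Low-altitude airspace is an open system. Multicopters keep entering it, cross one another's routes, and leave. An operator needs to know how much inflow the airspace can carry and how long a flight will take.

Fu, Quan, Li and Cai [1] observe that the target of a multicopter in structured airspace is a *line* rather than a point. They propose a potential-field controller with saturation, and argue that a fixed fleet reaches its destination lines from almost every initial state. Their simulation goes further and feeds 420 multicopters into a square region. Their theorem does not cover such an inflow, and it gives no transit time.

*The first problem is congestion.* An avoidance maneuver delays a multicopter, a delayed multicopter obstructs later ones, and the effect may feed on itself. Absence of deadlock for every finite fleet does not exclude this. Mao, Feron and Bilimoria [2] bounded the lateral offsets in two intersecting flows whose aircraft each maneuver once, in order of entry. Multiple and spatially distributed flows are studied in [3], [4]. Other guarantees rely on agreed maneuver patterns [5], [6], or on a central schedule among static obstacles [7]. Recently, safety and finite clearing of generic admissible conflict episodes were proved without communication [8]. We know of no published bound on both throughput and mean transit time, uniform in the fleet size, for a reactive controller under persistent inflow on arbitrarily crossing routes.

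*The second problem is the price of avoiding congestion*, in reserve speed and in detection range.

Destination lines make an exact treatment possible. A volume-preserving flow cannot converge to a point, but it can cross a line. We let each multicopter follow an incompressible flow through its own tube, around the current positions of the others. With a matching entry rule, the whole open system preserves volume. The contributions are as follows.

- *Safety with anonymous information.* No ID, intent, priority, common frame or common clock is used. Separation and the speed limit hold from every separated initial state (Theorem 1).
- *Exact solution under inflow.* With detection over the whole tube, independent traffic conditioned on separation is a steady state, and its output is Poisson (Theorem 2).
- *Capacity and delay.* In this steady state, below a universal density, wide tubes admit almost every request. Their mean transit time is at most the unimpeded time, up to an exponentially small relative error (Theorem 3).
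- *Start-up.* With detection over the whole tube and an arbitrarily small modification, the bounds are reached from an empty airspace (Theorem 4).
- *Short range.* From the steady state, a logarithmic detection radius suffices with high probability (Theorem 5).
- *Optimal reserve.* A speed reserve of order $(\text{density}\times r_{\rm s}^2)^{2/3}$ is sufficient, and it is necessary for stream-function controllers (Theorem 6).

Several ingredients are classical. Stream functions are used for vehicle guidance in [9], [10], and virtual tubes in [11]. Our stream function combines McShane's extension formula [12] with the planar duality between flows and shortest cuts [13], which is applied to airspace capacity under weather in [14]. The steady-state analysis is modeled on Liouville's theorem and on the theorems of Burke and Little for queues [15].

## II. Problem Formulation

### A. Multicopter Control Model

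As in [1], the $i$th multicopter obeys
$$\dot{\mathbf p}_i=\mathbf v_i,\qquad \dot{\mathbf v}_i=-l_i(\mathbf v_i-\mathbf v_{{\rm c},i})$$
in $\mathbb R^2$, with gain $l_i>0$ and velocity command $\mathbf v_{{\rm c},i}$. Its filtered position $\boldsymbol\xi_i=\mathbf p_i+\mathbf v_i/l_i$ satisfies
$$\dot{\boldsymbol\xi}_i=\mathbf v_{{\rm c},i}.\tag{1}$$
Two multicopters are *separated* if $\|\boldsymbol\xi_i-\boldsymbol\xi_j\|>2r_{\rm s}$. If the command and the initial speed are at most $v_{\rm m}$, then $\|\mathbf p_i-\boldsymbol\xi_i\|\le v_{\rm m}/l_i$, and this margin is included in $r_{\rm s}$. From now on, "position" means filtered position.

### B. Traffic Model

There are finitely many routes $\alpha$. Each has its own Cartesian frame $\mathbf z=(x,y)$, a cruise speed $u_\alpha>0$, and a tube
$$\mathcal T_\alpha=[0,L_\alpha]\times[0,w_\alpha].$$
Tubes may overlap in any way. A multicopter enters the flight level on $x=0$ and quits it on reaching the destination line $x=L_\alpha$. Let $\mathcal T_\alpha^+$ be the closed $6r_{\rm s}$-neighborhood of $\mathcal T_\alpha$, with area $|\mathcal T_\alpha^+|$.

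A *configuration* $\omega$ is a finite set of multicopters, each given by a route and a position in its tube. The size of a separated configuration is bounded.

**Assumption 1.** The maximum speed on route $\alpha$ is $v_{{\rm m},\alpha}=(1+\eta)u_\alpha$, where $0<\eta\le1/2$. The detection radius is $r_{\rm d}\in[5r_{\rm s},\infty]$. The initial configuration is separated.

**Assumption 2.** Requests on the routes form independent Poisson processes of rates $\lambda_\alpha>0$, independent of the initial configuration. Each request on route $\alpha$ carries an independent mark $U$, uniform on $(0,w_\alpha)$, which is its preferred entry coordinate.

Define
$$\rho_\alpha=\frac{\lambda_\alpha}{u_\alpha w_\alpha},\qquad \varrho=\sup_{\mathbf z}\sum_\alpha\rho_\alpha\mathbf 1_{\mathcal T_\alpha}(\mathbf z),\qquad \lambda=\sum_\alpha\lambda_\alpha,\qquad \bar N=\sum_\alpha\frac{\lambda_\alpha L_\alpha}{u_\alpha}.$$
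If every request flew straight at cruise speed and ignored the others, the steady state would be a Poisson process $\Pi$ with intensity $\rho_\alpha$ on each $\mathcal T_\alpha$. We call $\Pi$ the *nominal traffic*. Its largest density is $\varrho$ and its mean size is $\bar N$. The next assumption is used only where stated.

**Assumption 3.** $\varrho r_{\rm s}^2\le10^{-4}\eta^{3/2}$.

### C. Problem Formulation

In a steady state, let $\beta_\alpha$ be the probability that a request on route $\alpha$ is refused. Let $\bar T_\alpha$ be the mean transit time. This is the expected sum of the transit times of the multicopters admitted on route $\alpha$ in a unit of time, divided by their expected number.

**Objective.** Design a velocity command and an entry rule that maintain separation and the speed limits, make $\beta_\alpha$ small, and keep $\bar T_\alpha$ from exceeding $L_\alpha/u_\alpha$ by more than a small fraction. The bounds should not depend on the number of routes or multicopters.

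## III. Free Flight Control Under Persistent Inflow

### A. Preliminaries

A measurable set $\mathcal H$ of configurations is *hereditary* if it contains the empty configuration and is closed under deleting multicopters. Let $\pi_{\mathcal H}$ be the law of $\Pi$ conditioned on $\mathcal H$. When $\mathcal H$ consists of all separated configurations, we write simply $\pi$.

**Lemma 1.** Let $\mathcal H$ be hereditary and let $f\ge0$ be a function of $k$ multicopters. The expected sum of $f$ over ordered $k$-tuples of distinct multicopters is no larger under $\pi_{\mathcal H}$ than for $\Pi$.

*Proof.* Let $\nu$ be the intensity measure of $\Pi$. By the multivariate Mecke formula [16], the expectation under $\pi_{\mathcal H}$ is
$$\int f(q_1,\dots,q_k)\,\frac{\mathbb P(\Pi\cup\{q_1,\dots,q_k\}\in\mathcal H)}{\mathbb P(\Pi\in\mathcal H)}\,{\rm d}\nu^k .$$
The ratio is at most one, and $\int f\,{\rm d}\nu^k$ is the expectation for $\Pi$. $\square$

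**Lemma 2.** Let $V$ be a bounded, Lipschitz, divergence-free field on $\mathbb R^n$ with flow $\phi_s$. Then $\phi_s$ preserves volume. If $\Sigma$ is a hyperplane with unit normal $\mathbf n$, the map $(s,q)\mapsto\phi_s(q)$ on $\mathbb R\times\Sigma$ has absolute Jacobian $|V(q)^{\rm T}\mathbf n|$ almost everywhere.

*Proof.* For smooth $V$, use Liouville's formula $\det D\phi_s=1$ and the identity $V\circ\phi_s=(D\phi_s)V$. In general, mollify $V$. The resulting flows converge locally uniformly, with locally uniform Lipschitz bounds. Jacobian determinants are weakly continuous under such convergence. $\square$

### B. Stream Function Design and Analysis

Fix a route and drop the index $\alpha$. Put $a=2.5r_{\rm s}$ and $\delta=0.5r_{\rm s}$. Define a sector and its support function by
$$\mathcal K=\{\mathbf g:\|\mathbf g\|\le1+\eta,\ g_y\ge|g_x|\},\qquad c(\Delta)=\max_{\mathbf g\in\mathcal K}\mathbf g^{\rm T}\Delta .$$
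The function $c$ is nonnegative, subadditive and $(1+\eta)$-Lipschitz. Since $\mathcal K$ contains $(\pm\sqrt{2\eta},1)$ and $(0,1\pm\eta)$,
$$c(\Delta)\ge\Delta_y+|\Delta|_\eta,\qquad |\Delta|_\eta\triangleq\max\{\sqrt{2\eta}\,|\Delta_x|,\ \eta|\Delta_y|\}.\tag{2}$$
This norm satisfies $0.8\eta\|\Delta\|\le|\Delta|_\eta\le\|\Delta\|$.

Let a finite family of closed disks be given. A *chain* from $\mathbf z$ to $\mathbf z'$ consists of $k\ge0$ distinct disks of the family and two points $\mathbf z_m^-,\mathbf z_m^+$ in the $m$th disk. Its *cost* is
$$\sum_{m=0}^kc(\mathbf z_{m+1}^--\mathbf z_m^+),\qquad \mathbf z_0^+=\mathbf z,\quad \mathbf z_{k+1}^-=\mathbf z'.$$
Let $d(\mathbf z,\mathbf z')$ be the least cost. With $\mathbf z'=(x',y')$, define
$$A(\mathbf z)=\inf_{\mathbf z'}\{(y')_++d(\mathbf z',\mathbf z)\},\qquad D(\mathbf z)=\inf_{y'\ge w}d(\mathbf z,\mathbf z'),$$
$$Q=\min\Big\{w,\ \inf_{y\le0}D(\mathbf z)\Big\},\qquad \psi=\max\{\min\{A,Q\},\ Q-D\}.\tag{3}$$
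Thus $Q$ is the cost of the cheapest cut from wall to wall, capped at $w$.

On $y=0$ we have $A=0$ and $D\ge Q$, so $\psi=0$. On $y=w$ we have $D=0$, so $\psi=Q$. Hence the restriction of $\psi$ to the strip $0\le y\le w$ has a continuous extension $\tilde\psi$ to the plane with
$$\tilde\psi(x,-y)=-\tilde\psi(x,y),\qquad\tilde\psi(x,y+2w)=\tilde\psi(x,y)+2Q.$$
Fix a smooth radial probability density $\theta$ supported in the disk $B(\mathbf 0,\delta)$. The *stream function* is
$$\Psi=\theta*\tilde\psi.\tag{4}$$

**Lemma 3.** The function $\Psi$ is smooth and has the following properties.

(i) $\nabla\Psi\in\mathcal K$ everywhere.

(ii) $\Psi(x,0)=0$ and $\Psi(x,w)=Q$.

(iii) $\nabla\Psi(\mathbf z)=\mathbf 0$ if $\mathbf z$ is in the strip and $B(\mathbf z,\delta)$ lies in one of the disks.

(iv) Disks of radius zero have no effect. If there are no disks, $\Psi=y$.

(v) $\nabla\Psi(\mathbf z)$ is Lipschitz in $\mathbf z$ and in the center and radius of each disk, with constants independent of the family.

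*Proof.* Two chains can be concatenated by subadditivity of $c$. Repeated disks can then be cut out, because $c\ge0$. Hence $d$ satisfies the triangle inequality. Moreover, $d(\mathbf z,\mathbf z')\le c(\mathbf z'-\mathbf z)$, and $d$ vanishes between points of one disk.

Call $f$ *admissible* if $f(\mathbf z')-f(\mathbf z)\le d(\mathbf z,\mathbf z')$ for all $\mathbf z,\mathbf z'$. Such a function is Lipschitz, is constant on each disk, and has gradient in $\mathcal K$ almost everywhere. Constants, $A$ and $Q-D$ are admissible, and so are maxima and minima of admissible functions. Therefore $\psi$ is admissible.

The reflections defining $\tilde\psi$ change a gradient $(g_x,g_y)$ into $(-g_x,g_y)$, which preserves $\mathcal K$. Convexity of $\mathcal K$ gives (i), and symmetry gives (ii). Folding the plane onto the strip maps $B(\mathbf z,\delta)$ into itself, which gives (iii).

A disk of radius zero can be removed from any chain by subadditivity. Without disks, $A=y$ and $D=(1+\eta)(w-y)$ in the strip, and $Q=w$. This gives (iv).

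Finally, changing the center and radius of one disk by at most $\sigma$ changes $d$ by at most $4(1+\eta)\sigma$. So $Q$ and $\psi$ change by $O(\sigma)$, uniformly. The gradient $\nabla\Psi=\nabla\theta*\tilde\psi$ is periodic in $y$, and therefore also changes by $O(\sigma)$. The second derivatives of $\Psi$ are bounded because $\nabla\tilde\psi$ is bounded. This gives (v). $\square$

We next show that at low density $Q=w$ and $\Psi$ depends only on nearby traffic.

**Definition 1.** A configuration is *$h$-sparse* for the route if every sequence of $k\ge1$ distinct multicopters with positions $\mathbf q_1,\dots,\mathbf q_k\in\mathcal T^+$ satisfies
$$9r_{\rm s}k\le\tfrac12\sum_{m<k}|\mathbf q_{m+1}-\mathbf q_m|_\eta+h.\tag{5}$$

**Lemma 4.** Under Assumption 3, for every hereditary $\mathcal H$ and $h\ge0$,
$$\pi_{\mathcal H}(\omega\text{ is not }h\text{-sparse})\le12\varrho|\mathcal T^+|\,e^{-2h/(9r_{\rm s})}.$$

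*Proof.* A sequence violating (5) satisfies
$$e^{-2h/(9r_{\rm s})}\,e^{2k}\prod_{m<k}e^{-|\mathbf q_{m+1}-\mathbf q_m|_\eta/(9r_{\rm s})}\ge1 .$$
The unit ball of $|\cdot|_\eta$ has area $2\sqrt2\,\eta^{-3/2}$, so
$$\int e^{-|\Delta|_\eta/(9r_{\rm s})}\,{\rm d}\Delta=324\sqrt2\,r_{\rm s}^2\eta^{-3/2}.$$
Sum over all sequences and apply Lemma 1. The probability is at most
$$e^{-2h/(9r_{\rm s})}\,e^2\varrho|\mathcal T^+|\sum_{k\ge1}\gamma^{k-1},\qquad\gamma=324\sqrt2\,e^2\varrho r_{\rm s}^2\eta^{-3/2}\le0.34 .$$
Since $e^2/0.66<12$, the result follows. $\square$

**Lemma 5.** Let $0\le h\le\eta w/2$. Take an $h$-sparse configuration, delete any of its multicopters, and move each remaining one by at most $r_{\rm s}$. Center disks at the resulting positions, with radii at most $a$, and with radius zero at distance $2a$ or more from $\mathcal T$. Then $Q=w$ and $|\Psi-y|\le h$. Moreover, for $\mathbf z$ in the strip, $\Psi(\mathbf z)$ and $\nabla\Psi(\mathbf z)$ do not depend on the radii of disks centered farther than $5h/\eta+\delta$ from $\mathbf z$.

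*Proof.* Consider a chain from $\mathbf z$ to $\mathbf z'$ through $k$ disks of positive radius. Let $\ell$ be the $|\cdot|_\eta$-length of the polygon from $\mathbf z$ through their centers to $\mathbf z'$. These centers were in $\mathcal T^+$ before the move. The move changes the right side of (5) by at most $r_{\rm s}k$, so $8r_{\rm s}k\le\ell/2+h$.

Replacing the points $\mathbf z_m^\pm$ by the centers changes the cost by at most $2(1+\eta)ak\le7.5r_{\rm s}k$. By (2),
$$\text{cost}\ge y'-y+\ell/2-h.\tag{6}$$
A chain from $y\le0$ to $y'\ge w$ has $\ell\ge\eta w$, and hence cost at least $w$. Thus $Q=w$.

Now let $\mathbf z$ be in the strip. By (6), a chain ending at $\mathbf z$ contributes at least $y+\ell/2-h$ to the infimum defining $A(\mathbf z)$. The trivial chain contributes $y$. Hence $y-h\le A\le y$, and chains with $\ell>2h$ are irrelevant to $A$. In particular, $\psi=\max\{A,w-D\}$.

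A chain from $\mathbf z$ to $y'\ge w$ satisfies $w-\text{cost}\le y+h-\ell/2$. Hence $w-D\le y+h$, and chains with $\ell>4h$ give values below $A$.

So $|\psi-y|\le h$, and $\psi(\mathbf z)$ is determined by chains with $\ell\le4h$. Their centers are within $5h/\eta$ of $\mathbf z$. Reflection and convolution preserve the bound and add $\delta$ to the range. $\square$

### C. Controller Design

Consider an observer at $\mathbf o$ on route $\alpha$, and let $P$ be the set of positions of the other multicopters. Around each $\mathbf q\in P$ place a disk of radius
$$\min\{a,\ (2a-{\rm dist}(\mathbf q,\mathcal T_\alpha))_+,\ (r_{\rm d}-\|\mathbf q-\mathbf o\|)_+\}.\tag{7}$$
Let $\Psi_\alpha(\cdot\,;P,\mathbf o)$ be the resulting stream function. Multicopters beyond the detection radius have no effect. When $r_{\rm d}=\infty$, the disks do not depend on $\mathbf o$, and only traffic within $5r_{\rm s}$ of the tube is used.

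The controller has a parameter $\epsilon\in[0,1)$. Let $\zeta$ be a Poisson process, uniform on $\mathcal T_\alpha^+$, with $\epsilon$ points on average. Put
$$\bar\Psi_\alpha(\cdot\,;P,\mathbf o)=\mathbb E_\zeta\,\Psi_\alpha(\cdot\,;P\cup\zeta,\mathbf o),\tag{8}$$
and define $\bar Q_\alpha$ from $Q$ in the same way. This average is deterministic. The basic controller has $\epsilon=0$, so that $\bar\Psi_\alpha=\Psi_\alpha$. A positive $\epsilon$, however small, is needed only in Theorem 4(ii).

*Velocity command.* In its own frame, the $i$th multicopter, on route $\alpha$, uses
$$\mathbf v_{{\rm c},i}=u_\alpha\,(\partial_y\bar\Psi_\alpha,\ -\partial_x\bar\Psi_\alpha)\big(\boldsymbol\xi_i;\{\boldsymbol\xi_j\}_{j\ne i},\boldsymbol\xi_i\big).\tag{9}$$
The derivatives act on the first argument only.

*Entry rule.* A request with mark $U$ computes $\bar\Psi_\alpha$ from the current traffic with $\mathbf o=(0,U)$. It enters at $(0,y)$ if
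$$\bar\Psi_\alpha(0,y)=U,\qquad\partial_y\bar\Psi_\alpha(0,y)>0,\qquad|y-U|\le r_{\rm d}-2a\tag{10}$$
for some $y\in(0,w_\alpha)$. Such a $y$ is unique by monotonicity. Otherwise the request is refused. For $r_{\rm d}=\infty$, Sard's theorem shows that, up to a null set of marks, a request is admitted exactly when $U<\bar Q_\alpha$.

**Remark 1.** The function $c$ is $1+\eta$ times the distance to the cone $\{\Delta_y\le-|\Delta_x|\}$, so the cost between two disks is explicit. For $\epsilon=0$, evaluating (9) takes shortest-path computations on the detected multicopters and one integral over a disk of radius $\delta$.

**Theorem 1.** Under Assumption 1, for any locally finite sequence of requests at distinct times, the closed loop (1), (9), (10) has a unique solution for all time. All multicopters remain separated and inside their tubes. Each command has norm at most $v_{{\rm m},\alpha}$, and is either zero or within $45^\circ$ of the route direction.

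*Proof.* By Lemma 3(v) and (7), the closed loop is Lipschitz between entries and exits. The bounds on the command follow from Lemma 3(i). By Lemma 3(ii), the lateral command vanishes on the walls, so they cannot be crossed.

Let $g=\|\boldsymbol\xi_i-\boldsymbol\xi_j\|-2r_{\rm s}>0$. If $\boldsymbol\xi_j$ were moved a distance $g$ toward $\boldsymbol\xi_i$, its disk would have radius $a$ and would contain $B(\boldsymbol\xi_i,\delta)$. Then $\mathbf v_{{\rm c},i}$ would vanish by Lemma 3(iii). Hence $\|\mathbf v_{{\rm c},i}\|\le Cg$ for a constant $C$, and likewise for $j$. So $\dot g\ge-2Cg$, and $g$ stays positive.

Finally, suppose that an entry point were within $2r_{\rm s}$ of some $\boldsymbol\xi_j$. By the last condition in (10), the disk of $\boldsymbol\xi_j$ would have radius $a$. Lemma 3(iii) would then contradict the second condition in (10). $\square$

### D. Steady-State Analysis

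Let $r_{\rm d}=\infty$. The *output* of route $\alpha$ records its exits and refusals, each with a time and a mark. An exit at $(L_\alpha,y)$ receives the mark $\bar\Psi_\alpha(L_\alpha,y)$, computed from the remaining traffic. A refusal keeps its mark $U$.

**Theorem 2.** Under Assumptions 1 and 2, let $r_{\rm d}=\infty$ and let $\omega(0)$ have law $\pi$. Then $\omega(t)$ has law $\pi$ for every $t$. The output on $(0,t)$ has the same law as the requests on $(0,t)$, and is independent of $\omega(t)$.

*Proof.* Fix $t$. We represent the open system by a deterministic motion of particles, each in one of three stages.

- A request due at time $s\in(0,t)$ is a *waiting* particle. It starts at $(-u_\alpha s,U)$ in a separate copy of the strip and moves with velocity $(u_\alpha,0)$.
- A multicopter in the airspace is a *flying* particle.
- An exit or refusal creates a *gone* particle. It starts at $x=0$ in a third copy of the strip, with $y$ equal to its mark, and moves with velocity $(u_\alpha,0)$.

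Fix the number $m$ of particles, label them, and fix their routes. The state space is a disjoint union of $3^m$ cells, each with Lebesgue measure. Let $X_0$ be the set of states in which each particle is flying, or is waiting with $|x|<u_\alpha t$, and the flying ones are separated. Define $X_1$ in the same way with "gone" in place of "waiting". These two sets have the same finite volume. The motion defines a time-$t$ map $\Xi$ from almost all of $X_0$ into $X_1$.

*First, the motion within a cell preserves volume.* Its vector field is defined, bounded and Lipschitz on all of $\mathbb R^{2m}$. Since $r_{\rm d}=\infty$, the disks used by a flying particle do not depend on its own position. Its contribution to the divergence is therefore
$$u_\alpha(\partial_x\partial_y-\partial_y\partial_x)\bar\Psi_\alpha=0.$$
So Lemma 2 applies.

*Second, the transitions preserve flux.* A transition moves one particle from one face to another and leaves the other coordinates unchanged. Hold those coordinates fixed. The flux measure on a waiting or gone face is $u_\alpha\,{\rm d}U$. On an entry or destination line it is $u_\alpha\partial_y\bar\Psi_\alpha\,{\rm d}y$. These agree under the substitution $U=\bar\Psi_\alpha$ used at entry and exit. A refusal is the identity in $U$.

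Off sets of zero flux, each transition is one-to-one. Different transitions also have disjoint images. Indeed, an exit has a mark below $\bar Q_\alpha$ and a refusal has a mark above it, where in both cases $\bar Q_\alpha$ is computed from the particles flying after the event.

*Third, we compose these steps.* By Lemma 2 and the area formula, describing a state by the time and place of its next crossing carries volume to the product of time and flux measure. The same holds for the previous crossing. Tangential crossings, simultaneous crossings and the exceptional marks above have zero flux. A trajectory has at most $2m$ transitions, so by induction these events affect only a null subset of $X_0$.

Every other trajectory can be retraced uniquely from its final state, and each of its steps preserves measure. Thus, off a null set, $\Xi$ is one-to-one and preserves volume. Since $X_0$ and $X_1$ have equal volume, $\Xi$ carries Lebesgue measure on $X_0$ to Lebesgue measure on $X_1$.

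The waiting particles have intensity $\lambda_\alpha/(u_\alpha w_\alpha)=\rho_\alpha$. So the initial state is a Poisson process of intensities $\rho_\alpha$ on the tubes and waiting regions, conditioned on separation of the flying particles. With random labels, and given $m$ and the routes, it is uniform on $X_0$. The final state is then uniform on $X_1$, with the same $m$ and routes. It is therefore the same conditioned Poisson process on the tubes and gone regions, which is the claim. $\square$

**Remark 2.** By Lemma 1, the expected number of groups of multicopters forming any given spatial pattern is at most that of the nominal traffic. In this sense, avoidance creates no clustering in the steady state, at any load.

### E. Capacity and Delay Analysis

The main result can now be stated.

**Theorem 3.** Under Assumptions 1 and 2, let $r_{\rm d}=\infty$ and let $\omega(0)$ have law $\pi$. For every route, at every load,
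$$\beta_\alpha=1-\frac{\mathbb E\bar Q_\alpha}{w_\alpha}<1,\qquad \bar T_\alpha\le\frac{1}{1-\beta_\alpha}\,\frac{L_\alpha}{u_\alpha}.\tag{11}$$
If Assumption 3 also holds, then
$$\beta_\alpha\le\epsilon+12\varrho|\mathcal T_\alpha^+|\,e^{-\eta w_\alpha/(9r_{\rm s})}.\tag{12}$$

*Proof.* Poisson requests see the stationary law [17], and a request is admitted when $U<\bar Q_\alpha$. This gives the formula for $\beta_\alpha$. Since $\zeta$ is empty with probability at least $1-\epsilon$, we have $\bar Q_\alpha\ge(1-\epsilon)Q$, where $Q$ is computed from the real traffic alone. The empty configuration has positive probability and gives $Q=w_\alpha$, so $\beta_\alpha<1$.

Let $T$ be the transit time of a typical admitted multicopter, possibly infinite. Let $N_\alpha(t)$ count the multicopters on route $\alpha$. Counting only those admitted after time $0$, and using stationarity,
$$\lambda_\alpha(1-\beta_\alpha)\int_0^t\mathbb P(T>s)\,{\rm d}s\le\mathbb EN_\alpha(t).$$
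By Lemma 1, the right side is at most $\rho_\alpha L_\alpha w_\alpha=\lambda_\alpha L_\alpha/u_\alpha$. Letting $t\to\infty$ proves (11).

By Lemma 5, $Q=w_\alpha$ whenever the configuration is $(\eta w_\alpha/2)$-sparse. Lemma 4 then gives (12). $\square$

The proof used only that the stationary law is $\pi_{\mathcal H}$ for a hereditary $\mathcal H$. This allows a start from an empty airspace.

**Theorem 4.** Under Assumptions 1 and 2, let $r_{\rm d}=\infty$ and let the airspace be initially empty.

(i) Almost surely, every admitted multicopter reaches its destination line. For all $t$ and all integers $n\ge\bar N$, the airspace holds $n$ or more multicopters at time $t$ with probability at most $(e\bar N/n)^n$.

(ii) Let $\epsilon>0$. Among the requests made on route $\alpha$ up to time $t$, the fraction refused and the average transit time of those admitted converge almost surely to constants $\beta_\alpha<1$ and $\bar T_\alpha$. These satisfy the transit-time bound in (11), and they satisfy (12) under Assumption 3.

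*Proof.* (i) The process is the stationary one conditioned on $\omega(0)=\varnothing$, an event of positive probability. So (11) implies that all transit times are finite. The law at time $t$ is at most $\pi/\pi(\varnothing)$, which gives mass at most $\bar N^m/m!$ to configurations of size $m$. Finally,
$$\sum_{m\ge n}\frac{\bar N^m}{m!}\le\Big(\frac{\bar N}{n}\Big)^n\sum_{m\ge0}\frac{n^m}{m!}=\Big(\frac{e\bar N}{n}\Big)^n .$$

(ii) Call a nonempty configuration a *deadlock* if all its commands vanish. Let $\mathcal G$ be the set of separated configurations that contain no deadlock as a subset. It is hereditary. We show that $\pi_{\mathcal G}$ is stationary and ergodic.

*Stationarity.* Suppose that the command of multicopter $i$ vanishes, with the others at $P$. Since $\partial_y\Psi_\alpha\ge0$, formula (8) gives $\partial_y\Psi_\alpha(\boldsymbol\xi_i;P\cup\zeta)=0$ for almost every $\zeta$. As $\epsilon>0$, continuity extends this to every finite $\zeta\subset\mathcal T_\alpha^+$. The whole gradient then vanishes, because it lies in $\mathcal K$. Multicopters outside $\mathcal T_\alpha^+$ have no effect. So the command remains zero when any multicopters are added.

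Consequently the members of a deadlock never move, and the process cannot leave $\mathcal G^{\rm c}$. The restriction $\pi|_{\mathcal G^{\rm c}}$ therefore evolves into a measure on $\mathcal G^{\rm c}$ that has the same mass and is at most $\pi$. Hence it is stationary, and by subtraction so is $\pi_{\mathcal G}$.

*Draining.* Let $\mathcal B$ be the set of nonempty configurations from which, without requests, no multicopter ever exits. Fix the number of multicopters and their routes. The request-free flow $\phi_t$ maps $\mathcal B$ into itself and preserves its finite volume. For the total progress $S=\sum_ix_i$, this gives
$$\int_{\mathcal B}(S\circ\phi_t-S)=0.$$
Each $x_i$ is nondecreasing, so almost every point of $\mathcal B$ has zero forward commands. By Lemma 3(i), it is a deadlock. Thus $\pi_{\mathcal G}(\mathcal B)=0$.

Starting from $\pi_{\mathcal G}$, the process is therefore almost surely outside $\mathcal B$ at all integer times. Each interval $[0,n]$ is free of requests with positive probability, independently of the initial state. Hence the request-free motion also avoids $\mathcal B$ at integer times, from $\pi_{\mathcal G}$-almost every state. A motion that never emptied the airspace would eventually stay in $\mathcal B$. So almost every state drains in finite time.

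*Ergodicity.* From $\pi_{\mathcal G}$-almost every state, the process is thus empty at some integer time with positive probability. Every invariant set of positive measure for the chain $\omega(0),\omega(1),\dots$ must contain the atom $\varnothing$. So the chain is ergodic, and it remains so when the independent requests of each unit interval are added to its state.

By Birkhoff's theorem, the stated averages converge almost surely to their values in the steady state $\pi_{\mathcal G}$. This remains true conditionally on $\omega(0)=\varnothing$. The proof of Theorem 3, with $\mathcal H=\mathcal G$, gives the bounds. $\square$

### F. Detection Range and Speed Reserve

Let $\bar v=\max_\alpha v_{{\rm m},\alpha}$.

**Theorem 5.** Under Assumptions 1–3, let $\epsilon=0$ and let $\omega(0)$ have law $\pi$. Suppose that
$$9r_{\rm s}\le h\le\tfrac12\eta\min_\alpha w_\alpha,\qquad r_{\rm d}\ge6h/\eta+5r_{\rm s}.$$
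Run the closed loops with radii $r_{\rm d}$ and $\infty$ from the same state and with the same requests. They coincide on $[0,t]$ except with probability at most
$$90\,\varrho\sum_\alpha|\mathcal T_\alpha^+|\,\Big(1+\lambda t+\frac{\bar vt}{r_{\rm s}}\Big)\,e^{-2h/(9r_{\rm s})}.\tag{13}$$

*Proof.* Inspect the loop with infinite radius at the multiples of $r_{\rm s}/\bar v$ and just before each request. The expected number of inspections in $[0,t]$ is at most $1+\bar vt/r_{\rm s}+\lambda t$. By Theorem 2 and [17], inspections see the law $\pi$. Apply Lemma 4 and note that $12e^2<90$. Outside an event of probability at most (13), every inspected configuration is $(h-9r_{\rm s})$-sparse for every route.

Adding one multicopter to such a configuration leaves it $h$-sparse, because deleting a point from a sequence does not increase its length. Hence every configuration in $[0,t]$ arises from an $h$-sparse one by deletions and by moves of at most $r_{\rm s}$. Lemma 5 applies throughout, for both detection radii.

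The last term of (7) changes only disks centered farther than
$$r_{\rm d}-a\ge h+5h/\eta+\delta$$
from the observer. So the two stream functions and their gradients agree at all points of the strip within $h$ of the observer. In particular, the commands agree.

For either radius, every solution of $\Psi_\alpha(0,y)=U$ satisfies $|y-U|\le h\le r_{\rm d}-2a$. So the entry decisions agree as well. Uniqueness in Theorem 1 completes the proof. $\square$

Thus the tube widths and the detection radius need only be of order $r_{\rm s}/\eta$ times a logarithm of the airspace size, the horizon and the inverse failure probability. Separation holds even on the exceptional event, by Theorem 1.

**Remark 3.** No fixed radius can give a stream function for all configurations in arbitrarily large tubes. Suppose that a controller cruises whenever nobody is within $r_{\rm d}$. Place multicopters on a transverse segment of length $b$, so that their disks cover it. Join the two points at distance $r_{\rm d}$ beyond its ends. Along a path around the segment, $\Psi$ increases by $b+2r_{\rm d}$. Along the straight path, it increases by at most $2(1+\eta)r_{\rm d}$. Hence $r_{\rm d}\ge b/(2\eta)$.

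The last theorem shows that the exponent in Assumption 3 does not come from the particular design (3). Consider any controller that, for fixed positions of the others, follows a stream function $\Psi'$. Respecting the speed limit, the walls and the safety distance means that $\Psi'$ is $(1+\eta)$-Lipschitz, equals constants $0$ and $Q'$ on the two walls, and is constant on each $B(\boldsymbol\xi_j,2r_{\rm s})\cap\mathcal T_\alpha$. Under $\pi$, its flux through the tube is $\lambda_\alpha\mathbb EQ'/w_\alpha$.

**Theorem 6.** Let $\eta\le1/200$ and $L_\alpha,w_\alpha\ge r_{\rm s}/\eta$. Suppose that the nominal density is at least $42\eta^{3/2}/r_{\rm s}^2$ throughout $\mathcal T_\alpha$. Then every such controller satisfies
$$\mathbb E_\pi Q'\le(1-\eta)w_\alpha .$$
It therefore loses at least a fraction $\eta$ of the demand, however wide the tube is.

*Proof.* Put $H=r_{\rm s}/(3\eta)$ and $W=\sqrt{r_{\rm s}H}/2$, so that $H\ge16r_{\rm s}$ and $W\ge4r_{\rm s}$. On the cross-section $x=L_\alpha/2$, mark at least $w_\alpha/(2H)$ consecutive segments of length $H$. Center on each a box of size $2W$ in $x$ and $H/2$ in $y$.

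The points of a box farther than $2r_{\rm s}$ from its boundary have area at least
$$WH/4\ge r_{\rm s}^2/(42\eta^{3/2}).$$
Condition on the traffic outside the box. The event that the box holds exactly one multicopter, lying in this inner part, is then at least as likely as the event that it is empty. So each box is occupied with probability at least $1/2$.

For each occupied box, replace its segment by two segments through one multicopter in the box. This adds length at most $4W^2/H=r_{\rm s}$. However, $\Psi'$ is constant on a part of length $4r_{\rm s}$. Summing the increments of $\Psi'$ from wall to wall gives
$$\mathbb E_\pi Q'\le(1+\eta)\Big(w_\alpha-\frac{3r_{\rm s}}2\cdot\frac{w_\alpha}{2H}\Big)=(1+\eta)\big(1-\tfrac94\eta\big)w_\alpha\le(1-\eta)w_\alpha.\qquad\square$$

## IV. Example and Discussion

### A. The Square Region

Take the geometry of the simulation in [1]: a square of side $L$, crossed from each side to the opposite one. There are four routes, and each tube is the whole square. Let the cruise speed be $u$, and let $\eta=1/2$, $\epsilon=0$ and $\varrho=3.5\times10^{-5}/r_{\rm s}^2$. The total request rate is $\varrho uL$. By Theorem 3, each route refuses a fraction at most
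$$12\varrho(L+12r_{\rm s})^2e^{-L/(18r_{\rm s})}.$$
As $L\to\infty$, the steady-state throughput is of order $v_{\rm m}L/r_{\rm s}^2$, and the mean transit time is at most $(1+o(1))L/u$.

No controller confined to the square, centralized or not, has a higher order of throughput. The square holds $O(L^2/r_{\rm s}^2)$ separated multicopters, and each stays for at least $L/v_{\rm m}$.

### B. Discussion

Every flight takes at least $L_\alpha/v_{{\rm m},\alpha}$. Hence (11) and Markov's inequality bound the fraction of late flights:
$$\mathbb P\Big(T\ge(1+s)\frac{L_\alpha}{v_{{\rm m},\alpha}}\Big)\le\frac{\eta+\beta_\alpha}{s(1-\beta_\alpha)},\qquad s>0 .$$
At low density, Assumption 3 permits $\eta=(10^4\varrho r_{\rm s}^2)^{2/3}$. With wide tubes, most flights are then nearly as short as the speed limit allows.

The results have the following limits. They concern the ideal model (1), with straight tubes and constant request rates. They give no deadline for every individual flight. Theorem 4 gives no rate of convergence. The empty start and the finite detection radius are treated separately, and for their combination only Theorem 1 is proved. Finally, the constant $10^{-4}$ is not optimized. Since (11) holds at every load, the actual throughput is an average over static configurations and can be estimated without simulating the dynamics.

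## V. Conclusions

Free flight to destination lines has been studied under persistent Poisson inflow. Incompressible guidance, with entries matched to its flux, makes the open system exactly solvable when each multicopter detects the traffic along its tube. Below a universal density, wide tubes then carry almost all of their demand in the steady state, with essentially no mean delay, however the routes cross. With a small modification, this performance is reached from an empty airspace. From the steady state, a logarithmic detection radius reproduces it with high probability. The required speed reserve scales as the two-thirds power of the density, which is optimal for stream-function controllers.
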